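# Bounding the Projection Complexity of Input-Constrained Predictive Control from Above and Below by an $H_2$ Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of stagewise projections needed to solve the input-constrained LQR problem for a Schur-stable system with positive-definite weights and the Lyapunov terminal cost. Bounds for the Fast Gradient Method grow with $\sqrt\kappa$, a product of two $H_\infty$ norms. We replace it by the corresponding $H_2$ quantity $\chi$, which is horizon-independent, is never larger, and can stay bounded while $\kappa$ diverges. A randomized algorithm attains relative root-mean-square error $\epsilon$ with $(\chi+1)\ln(1/\epsilon)$ projections per stage, for every horizon and all closed convex input sets. Conversely, for every such system and long horizons, any algorithm that sees the constraints only through projections needs $\frac12\sqrt{\chi^2-1}\,\ln(1/(2\epsilon))$ projections per stage. The converse concerns dimension-free guarantees: it uses many copies of the system, time-varying sets that couple the copies, and linear cost terms. In the same model, for finely sampled systems with the state weight scaled by a large factor $\alpha$, every deterministic algorithm needs order $\alpha^{1/4}$ projections per stage, while the randomized bound does not grow with $\alpha$.

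## I. Introduction

A predictive controller on an embedded processor must finish an optimization within every sampling period. The designer therefore needs to know, before choosing the hardware, how much computation a given control objective will demand.

McInerney, Kerrigan and Constantinides [1] raised this question for the Constrained Linear Quadratic Regulator (CLQR). They used the Toeplitz structure of the condensed Hessian to express its condition number $\kappa$ through $H_\infty$ norms, and followed the iteration bounds of two first-order methods as the weights were scaled. They also proposed a block-diagonal preconditioner, developed further in [2], and suggested treating the algorithm itself as a design variable.

Once the algorithm is free, the relevant quantity is the cost of the best algorithm for the given system and weights. We bound this cost from both sides, counting projections onto the stage constraint sets. For a single-input system whose unconstrained LQR loop has sensitivity function $\mathcal S$, the result can be read from the two quantities

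$$
\sqrt\kappa=\|\mathcal S\|_{H_\infty}\|\mathcal S^{-1}\|_{H_\infty},
\qquad
\chi=\|\mathcal S\|_{H_2}\|\mathcal S^{-1}\|_{H_2}.
$$

The Fast Gradient Method (FGM) uses order $\sqrt\kappa$ projections per stage for each digit of accuracy. We show that order $\chi$ is enough for a randomized method. When $\chi$ is bounded away from one, order $\chi$ is also necessary for any projection method whose guarantee holds for arbitrarily many coupled copies of the system (Theorem 4). Both bounds follow from results for an arbitrary positive-definite Hessian $H$. For scalar blocks, the governing quantity is $\sum_k\sqrt{H_{kk}(H^{-1})_{kk}}$.

Prior bounds depend on an extreme eigenvalue. Those for FGM [3] and optimally scaled ADMM [4] grow as $\sqrt\kappa$. The $\kappa^{1/4}$ behavior studied in [5] concerns equality constraints and does not hold in the worst case. The closest results are for accelerated randomized coordinate descent [6]–[8], which replaces $\lambda_{\max}(H)$ by the diagonal entries of $H$ but retains $\lambda_{\min}(H)$. Our bound removes both extreme eigenvalues, at the price of inverting $H$ offline. On a two-state example it stays bounded while the FGM bound and the primal and dual coordinate bounds all diverge. The lower bounds in [9]–[11] are worst cases over a class of functions, whereas ours holds for each prescribed Hessian.

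Our algorithm is a randomized form of the projection and contraction methods of He [12] and Solodov and Tseng [13], from which we take the search direction and inequality (9). Sampling a single block of this direction is what leaves only the diagonals of $H$ and $H^{-1}$ in the rate. The lower bounds use the chain construction of [9], split between two parties as in [10], together with the dead zones and the adaptive adversary of Woodworth and Srebro [11].

Section II presents the problem and the computational model. Section III derives the properties of $\chi$, and Section IV examines its behavior under weight scaling. Section V contains the algorithm and the complexity bounds. Section VI concludes.

### A. Notation

$A'$ and $A^*$ denote the transpose and conjugate transpose, $\otimes$ the Kronecker product, and $|\cdot|$ the Euclidean norm. For a vector or matrix $u$ we write $\|u\|_H^2:=\mathrm{Tr}(u'Hu)$. The mean of a function over the unit circle is $\langle F\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{\mathrm i\theta})\,d\theta$.

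## II. MPC Preliminaries

### A. CLQR Formulation

We consider

$$
\begin{aligned}
\min_{u,x}\quad&\frac12x_N'Px_N+\sum_{k=0}^{N-1}\left(\frac12\begin{bmatrix}x_k\\u_k\end{bmatrix}'\begin{bmatrix}Q&S\\S'&R\end{bmatrix}\begin{bmatrix}x_k\\u_k\end{bmatrix}+l_k'u_k\right)\\
\text{s.t.}\quad&x_{k+1}=Ax_k+Bu_k,\quad x_0=\hat x,\quad u_k\in\mathcal U_k ,
\end{aligned}\tag{1}
$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and each $\mathcal U_k$ is nonempty, closed and convex. The linear terms $l_k$ allow for reference tracking. Eliminating the states gives

$$
\min_u\ \tfrac12u'Hu+g'u\quad\text{s.t.}\quad u_k\in\mathcal U_k,\quad k=0,\dots,p-1,\tag{2}
$$

with $p=N$ blocks and solution $u^\star$. Results stated for (2) hold for any $H\succ0$ and any partition into blocks. For box constraints one may take each scalar input as a block, so that projections are saturations.

Let $E_k$ be the columns of the identity belonging to block $k$, and set

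$$H_k:=E_k'HE_k,\qquad Y_k:=E_k'H^{-1}E_k .$$

### B. Solution Algorithms

A *projection method* knows $H$ and $g$, and may use unlimited arithmetic, memory and randomness. It learns about the sets only through *calls*. In a call it names a block $k$, a point and a positive-definite metric, and receives the nearest point of $\mathcal U_k$. FGM, ADMM and proximal coordinate descent are projection methods, and one FGM iteration makes $p$ calls. Interior-point and active-set methods read the description of the sets and are outside this class.

The bounds for FGM do not involve the dimension of the blocks. To express this property, we consider *$d$ copies* of (2). The variables $u$ and $g$ then have $d$ columns, the cost is $\frac12\|u\|_H^2+\mathrm{Tr}(g'u)$, and each set $\mathcal U_k$ may couple the columns. This is again a problem of the form (2), with Hessian $H\otimes I_d$. For (1) it describes $d$ identical systems with shared input constraints.

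**Definition 1.** The *projection complexity* $\mathcal C(H,\epsilon)$ is the smallest $t$ such that, for every $d$, some projection method making at most $t$ calls returns $\hat u$ with

$$\mathbb E\|\hat u-u^\star\|_H^2\le\epsilon^2\|u^\star\|_H^2$$

for all $g$ and all sets $\mathcal U_k$.

The output need not be feasible. Corollary 2 shows how to recover feasible inputs.

### C. Systems for the Examples

Both examples are treated analytically.

**System 1.** For $0<\delta<1$, let $a=1-\delta$, $b=1-\sqrt\delta$, $A=\mathrm{diag}(b,-a)$ and $B=[1\ \ 1]'$. The weights are chosen so that the symbol (3) below is

$$F(z)=\frac{|z-a|^2\,|z+b|^2}{|z-b|^2\,|z+a|^2},$$

which has one narrow notch and one narrow peak. Positive-definite weights with this symbol exist. With $G=(zI-A)^{-1}B$ and small $\eta>0$, the Fejér–Riesz theorem gives $F-\eta(1+|G|^2)=|C_0G+D_0|^2$, and we take the stage cost $|C_0x+D_0u|^2+\eta(|x|^2+u^2)$.

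**System 2.** The system $\dot x=A_cx+B_cu$, with $A_c$ Hurwitz and $B_c$ of full column rank, has the cost $\int(\alpha x'Q_cx+u'R_cu)\,dt$, where $Q_c,R_c\succ0$ and $\alpha>0$. The dynamics and cost are discretized exactly under a zero-order hold with period $h\le1$. For this system, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $(A_c,B_c,Q_c,R_c)$.

### D. Assumptions

**Assumption 1.** In (1), $A$ is Schur-stable, the stage weight matrix is positive definite, and $P$ solves $A'PA+Q=P$.

This assumption applies to every statement about (1). It is not needed for the statements about (2).

## III. Spectral Properties

### A. Block Condition Numbers

**Definition 2.** The condition number of block $k$ is $\chi_k:=\sqrt{\lambda_{\max}(H_kY_k)}$.

**Lemma 1.** *For any $H\succ0$ the following are true.*

*(a) Let $\bar k$ denote all blocks other than $k$, and let $\sigma_k$ be the largest singular value of $H_k^{-1/2}H_{k\bar k}H_{\bar k\bar k}^{-1/2}$. Then $\chi_k=(1-\sigma_k^2)^{-1/2}\ge1$.*

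*(b) $\chi_k$ is unchanged if $H$ is replaced by $H^{-1}$, or by $LHL'$ with $L$ block diagonal and invertible.*

*(c) $\chi_k^2\le\lambda_{\max}(H_k)/\lambda_{\min}(H)\le\kappa(H)$.*

*(d) The matrix $T_k:=Y_k^{-1/2}(Y_k^{1/2}H_kY_k^{1/2})^{1/2}Y_k^{-1/2}$ satisfies $T_kY_kT_k=H_k\preceq\chi_kT_k$.*

*Proof.* Part (a) follows from $Y_k=(H_k-H_{k\bar k}H_{\bar k\bar k}^{-1}H_{\bar kk})^{-1}$. In (b), inversion exchanges $H_k$ and $Y_k$, while congruence replaces $H_kY_k$ by a similar matrix. Part (c) follows from $Y_k\preceq I/\lambda_{\min}(H)$. For (d), the matrix $C=(Y_k^{1/2}H_kY_k^{1/2})^{1/2}$ has largest eigenvalue $\chi_k$, so $C^2\preceq\chi_kC$. Multiply on both sides by $Y_k^{-1/2}$. ∎

The square root of the middle term in (c) is the quantity that governs accelerated coordinate descent. By (b), $\chi_k$ is no larger than this quantity or $\sqrt\kappa$, even after the best block-diagonal preconditioning of $H$ or $H^{-1}$.

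### B. Condensed Hessian Matrix

Let $G(z):=(zI-A)^{-1}B$, and define

$$
F(z):=\begin{bmatrix}G(z)\\I\end{bmatrix}^*\begin{bmatrix}Q&S\\S'&R\end{bmatrix}\begin{bmatrix}G(z)\\I\end{bmatrix},\qquad
\chi:=\sqrt{\lambda_{\max}\big(\langle F\rangle\langle F^{-1}\rangle\big)} .\tag{3}
$$

We call $\chi$ the *$H_2$ condition number*. As in [1], $\kappa$ denotes the ratio of the extreme eigenvalues of $F$ over the unit circle.

Let $P_\infty$ be the stabilizing solution of the discrete-time Riccati equation, and put $\Omega:=R+B'P_\infty B$ and $K:=\Omega^{-1}(B'P_\infty A+S')$. Let $X$ solve

$$X=(A-BK)X(A-BK)'+B\Omega^{-1}B' .$$

**Theorem 1.** *For the Hessian of (1), the following are true.*

*(a) $H_k=\langle F\rangle=R+B'PB$.*

*(b) $Y_k\preceq\langle F^{-1}\rangle=\Omega^{-1}+KXK'$.*

*(c) $\chi_k\le\chi$ for all $k$ and $N$, and $\chi_k\to\chi$ as $\min\{k,N-k\}\to\infty$.*

*Proof.* Extend $u$ by zero outside the horizon and let $\tilde u(z)=\sum_ku_kz^{-k}$. Since $P$ gives the cost of the unforced response, $u'Hu$ is the infinite-horizon quadratic cost of $u$ from the zero state. Parseval's identity gives $u'Hu=\langle\tilde u^*F\tilde u\rangle$. Taking $u$ to be a single pulse proves (a).

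For $w\in\mathbb R^m$,

$$w'Y_kw=\max_u\ \big(2w'u_k-\langle\tilde u^*F\tilde u\rangle\big),$$

where $u$ is supported in the horizon. Over all of $\ell_2(\mathbb Z)$ the maximum is $w'\langle F^{-1}\rangle w$, attained at $\tilde u=z^{-k}F^{-1}w$. This proves the inequality in (b). Finitely supported sequences are dense in $\ell_2(\mathbb Z)$, so $Y_k\to\langle F^{-1}\rangle$ as $\min\{k,N-k\}\to\infty$, which gives (c).

Completing the square with the Riccati equation gives the return difference identity

$$F=(I+KG)^*\,\Omega\,(I+KG).\tag{4}$$

Since $(I+KG)^{-1}=I-K(zI-A+BK)^{-1}B$, Parseval's identity yields the formula in (b). ∎

Thus $\chi$ is computed from one Riccati equation and two Lyapunov equations of size $n$. Identity (4) also gives the form quoted in the introduction.

**Corollary 1.** *If $m=1$ and $\mathcal S:=(1+KG)^{-1}$, then $\chi=\|\mathcal S\|_{H_2}\|\mathcal S^{-1}\|_{H_2}$ and $\sqrt\kappa=\|\mathcal S\|_{H_\infty}\|\mathcal S^{-1}\|_{H_\infty}$.*

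A peak of $F$ or $F^{-1}$ contributes its height to $\kappa$, but only its area to $\chi^2$.

**Proposition 1.** *For System 1, $\chi\le8$, while*

$$\sqrt\kappa\ge\delta^{-1},\qquad \sqrt{\langle F\rangle/\min F}=\sqrt{\langle F^{-1}\rangle/\min F^{-1}}\ge\delta^{-1/2}.$$

*Proof.* Write $F(z)=f(z)/f(-z)$ with $f=|z-a|^2/|z-b|^2$. Since $|z-b|\ge\sqrt\delta\ge a-b$, we have $f\le4$. Also $\langle1/f\rangle=1+(a-b)^2/(1-a^2)\le2$, so $\langle F\rangle\le8$. The identity $1/F(z)=F(-z)$ gives $\chi=\langle F\rangle=\langle F^{-1}\rangle\ge1$. Finally, $F(1)\le\delta$ and $F(-1)\ge1/\delta$. ∎

The last two quantities in Proposition 1 are the long-horizon factors for accelerated coordinate descent on $H$ and on $H^{-1}$.

## IV. The Effect of Weight Matrix Scaling

Scaling all the weights equally leaves $\chi$ unchanged. If $S=0$ and only $Q$ is scaled by $\alpha$, then $F\succeq R$ gives $\chi^2\le1+\alpha\lambda_{\max}(R^{-1}B'PB)$, with $P$ computed from the unscaled $Q$. For discretized weights, the full dependence on the scaling can be found.

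**Proposition 2.** *For System 2,*

$$
\chi^2\asymp\frac{1+\alpha h}{1+\alpha h^2},\qquad\kappa\asymp\frac{1+\alpha}{1+\alpha h^2},\qquad\chi^2-1\lesssim\alpha h .
$$

*Proof.* All singular values of $(\mathrm i\omega I-A_c)^{-1}B_c$ are $\asymp(1+\omega^2)^{-1/2}$. For the held input $u(t)$, Parseval's identity therefore gives

$$
\|u\|_H^2\asymp\int_0^\infty\big(|u|^2+\alpha|\xi|^2\big)\,dt,\qquad\dot\xi=-\xi+u,\quad\xi(0)=0.\tag{5}
$$

For $|\theta|\le\pi$, the symbol of the right-hand side is

$$h\sum_{j\in\mathbb Z}s_j\Big(1+\frac{\alpha}{1+\omega_j^2}\Big)I,\qquad\omega_j=\frac{\theta+2\pi j}h,\quad s_j=\frac{\sin^2(\omega_jh/2)}{(\omega_jh/2)^2}.$$

Here $\sum_js_j=1$, $s_0\ge4/\pi^2$ and $|\omega_j|\ge|\omega_0|$. Hence

$$F(e^{\mathrm i\theta})\asymp h\Big(1+\frac{\alpha h^2}{h^2+\theta^2}\Big)I .$$

The expression in parentheses has maximum $1+\alpha$ and mean $\asymp1+\alpha h$. It is $\gtrsim1+\alpha h^2$ everywhere and $\lesssim1+\alpha h^2$ for $|\theta|\ge1$. This gives the first two estimates. The third follows from $F\succeq hR_c$ and $\|\langle F\rangle-hR_c\|_2\lesssim\alpha h^2$, the latter being the state cost of a single pulse. ∎

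For fixed weights, $\chi\to1$ as the sampling period decreases, however large $\kappa$ is.

## V. Computational Complexity

### A. Upper Bound

Choose matrices $T_k\succ0$ and numbers $c_k$ such that

$$H_k+T_kY_kT_k\preceq2c_kT_k ,\tag{6}$$

and let $Z:=\sum_k(1+c_k)$. By Lemma 1(d), one can take $c_k=\chi_k$. For (1), the same construction applied to $\langle F\rangle$ and $\langle F^{-1}\rangle$ gives a single horizon-independent matrix $T_k$, for which (6) holds with $c_k=\chi$ by Theorem 1.

The projected gradient step in block $k$ is

$$w_k(v):=\arg\min_{w\in\mathcal U_k}\big\|w-v_k+T_k^{-1}(Hv+g)_k\big\|_{T_k}.$$

**Algorithm 1.** Starting from any $v$, repeat the following steps.

1. Draw $k$ independently with probability $(1+c_k)/Z$.
2. Make one call to obtain $r_k:=v_k-w_k(v)$.
3. Update

$$v\leftarrow v-\frac{1}{1+c_k}\big(E_k+H^{-1}E_kT_k\big)r_k .\tag{7}$$

The term $E_kr_k$ changes one block of the input, and the term $H^{-1}E_kT_kr_k$ changes one block of the gradient. No momentum is used.

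**Theorem 2.** *For problem (2), under (6), the iterates of Algorithm 1 satisfy*

$$\mathbb E\|v^t-u^\star\|_H^2\le\Big(1-\frac2Z\Big)^t\|v^0-u^\star\|_H^2 .\tag{8}$$

*Proof.* Fix $v$ and let $e:=v-u^\star$. For the analysis, define $r_k$ for every block, and let $T:=\mathrm{diag}(T_k)$.

The vector $T_kr_k-(Hv+g)_k$ is normal to $\mathcal U_k$ at $w_k(v)$, and $-(Hu^\star+g)_k$ is normal to $\mathcal U_k$ at $u_k^\star$. Monotonicity of the normal cone gives

$$(e_k-r_k)'\big(T_kr_k-(He)_k\big)\ge0 .$$

Summing over the blocks,

$$r'(H+T)e\ge\|r\|_T^2+\|e\|_H^2 .\tag{9}$$

Let $\Delta_k:=(E_k+H^{-1}E_kT_k)r_k$. Then $\sum_ke'H\Delta_k=r'(H+T)e$, and (6) gives

$$\|\Delta_k\|_H^2=r_k'(H_k+2T_k+T_kY_kT_k)r_k\le2(1+c_k)\|r_k\|_{T_k}^2 .$$

Averaging over the random block, the next error satisfies

$$
\begin{aligned}
\mathbb E\|e^+\|_H^2&=\|e\|_H^2-\frac2Z\,r'(H+T)e+\frac1Z\sum_k\frac{\|\Delta_k\|_H^2}{1+c_k}\\
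&\le\|e\|_H^2-\frac2Z\big(\|r\|_T^2+\|e\|_H^2\big)+\frac2Z\|r\|_T^2
=\Big(1-\frac2Z\Big)\|e\|_H^2 .
\end{aligned}
$$

Iterating proves (8). ∎

By Markov's inequality, $\lceil Z\ln(1/(\epsilon\sqrt\eta))\rceil$ steps reduce the error by the factor $\epsilon$ with probability at least $1-\eta$. For regulation, where $l_k=0$ and $0\in\mathcal U_k$, comparing the costs of $0$ and $u^\star$ gives $\|u^\star\|_H^2\le\hat x'P\hat x$. The cold-start error is then horizon-independent as well.

One further call produces a feasible input to apply to the system.

**Corollary 2.** *Under (6), for any $v$, the point $w_k(v)\in\mathcal U_k$ satisfies $\|w_k(v)-u_k^\star\|_{H_k}\le2c_k\|v-u^\star\|_H$.*

*Proof.* Projections are nonexpansive and $w_k(u^\star)=u_k^\star$, so

$$\|w_k(v)-u_k^\star\|_{T_k}\le\|E_k'(T-H)e\|_{T_k^{-1}} .$$

By (6), both $E_k'(T-H)H^{-1}(T-H)E_k$ and $H_k$ are at most $2c_kT_k$. Each contributes a factor $\sqrt{2c_k}$. ∎

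Although (7) changes every entry of $v$, a step is inexpensive.

**Proposition 3.** *For (1), after offline computation that is independent of $\hat x$, the $l_k$ and the sets, each step of Algorithm 1 takes one call and $O(m^2+nm\log N)$ additions and multiplications. The storage is $O(N(m^2+nm\log N))$.*

*Proof.* Represent $v=y+H^{-1}z$, so that $Hv=Hy+z$. Update (7) changes only $y_k$ and $z_k$. It remains to read $(Hy)_k$ and $(H^{-1}z)_k$.

Past inputs affect the future only through the state. Hence, for any cut of the horizon, the off-diagonal block of $H$ has rank at most $n$. By block inversion, the same holds for $H^{-1}$.

Bisect the horizon recursively, as for hierarchical matrices [14]. For sibling intervals $I,J$, factor $H_{IJ}=VW'$ with at most $n$ columns, and store $V'y_I$ and $W'y_J$. Changing $y_k$ changes one stored vector per level. Likewise, $(Hy)_k$ equals $H_ky_k$ plus one term per level. Each of these operations costs $O(nm)$. The product $H^{-1}z$ is handled in the same way. ∎

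### B. Lower Bound

**Theorem 3.** *Let $H\succ0$ with $\Theta:=\sum_k\sqrt{\chi_k^2-1}>0$, and let $t\ge0$ be an integer. For all sufficiently large $d$, and every randomized projection method making at most $t$ calls, there is an instance of $d$ copies of (2) with $u^\star\ne0$ and*

$$\mathbb E\|\hat u-u^\star\|_H^2\ge\tfrac14e^{-4t/\Theta}\|u^\star\|_H^2 .$$

*Its sets are compact and contain the origin in their interiors.*

*Proof.* See Appendix A. ∎

Combining the two bounds gives the main result.

**Theorem 4.** *For every $H\succ0$, every partition and $0<\epsilon<\frac12$,*

$$
\frac12\sum_k\sqrt{\chi_k^2-1}\;\ln\frac1{2\epsilon}\ \le\ \mathcal C(H,\epsilon)\ \le\ \Big\lceil\sum_k(\chi_k+1)\ln\frac1\epsilon\Big\rceil .
$$

*For (1) under Assumption 1,*

$$\mathcal C(H,\epsilon)\le\Big\lceil N(\chi+1)\ln\frac1\epsilon\Big\rceil\quad\text{for every }N,$$

*and*

$$\liminf_{N\to\infty}\frac{\mathcal C(H,\epsilon)}N\ge\frac12\sqrt{\chi^2-1}\;\ln\frac1{2\epsilon}.$$

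*Proof.* The matrix $H\otimes I_d$ has the same block condition numbers as $H$. The upper bound is therefore Theorem 2 with $v^0=0$, and the lower bound is Theorem 3. The statements for (1) follow from Theorem 1(c). ∎

For (1), the coefficients of $\ln(1/\epsilon)$ differ by the factor $2\sqrt{(\chi+1)/(\chi-1)}$. This is below $3.5$ when $\chi\ge2$, and tends to $2$ as $\chi$ grows. When $\chi<2$, the upper coefficient is below three calls per stage.

### C. Deterministic Methods

For System 2 with $h\le\alpha^{-1/2}$, Proposition 2 and Theorem 4 give order $\sqrt{1+\alpha h}$ calls per stage and digit. This order is optimal once $\alpha h$ exceeds a constant. The symbol of System 2 has no notch, so the method of [7] also attains this order. The next result shows that randomization is essential.

**Theorem 5.** *For System 2 there are constants $\alpha_0,\epsilon_0,c_0>0$, depending only on the continuous-time data, with the following property. Let $\alpha\ge\alpha_0$, $h\le\alpha^{-1/2}$ and $Nh\ge5\alpha^{-1/2}$, and let $d$ be sufficiently large. Every deterministic projection method making at most $c_0\alpha^{1/4}N$ calls has $\|\hat u-u^\star\|_H>\epsilon_0\|u^\star\|_H$ on some instance of $d$ copies.*

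*Proof.* See Appendix B. ∎

The theorem allows any preconditioner and any adaptive order of visiting the stages. For large $\alpha$ and $h\le1/\alpha$, the calls per stage at a fixed small accuracy compare as follows.

| Method | Calls per stage |
|---|---|
| FGM bound, up to logarithms | order $\alpha^{1/2}$ |
| Any deterministic projection method | at least order $\alpha^{1/4}$ |
| Algorithm 1 | bounded independently of $\alpha$ |

## VI. Conclusions

We have bounded the dimension-free projection complexity of input-constrained LQR from both sides by the $H_2$ condition number $\chi$. The bounds agree to a small constant factor unless $\chi$ is close to one. For a single-input system, $\chi$ depends only on the sensitivity function of the LQR loop, so the computational cost of a design can be read from its closed-loop response.

Theorem 2 also applies to a dual QP whose Hessian is positive definite, as happens when all constraints are softened quadratically. Hard state and input constraints together usually make the dual Hessian singular, and that case is not covered. The lower bounds also leave room for faster methods that exploit a small input dimension or a constraint set known to be the same at every stage.

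## Appendix: Proofs

### A. Proof of Theorem 3

We first construct, for each block, a chain of problems linked alternately through that block and through all the others. We then hide these chains in random directions.

Fix $k$ with $\chi_k>1$, and define $\theta_k>0$ by $\tanh\theta_k=1/\chi_k$. Then

$$\sigma_k=\frac1{\cosh\theta_k},\qquad\frac1{\theta_k}\ge\frac1{\sinh\theta_k}=\sqrt{\chi_k^2-1}.\tag{10}$$

Let $\Pi_j:=E_kE_k'$ for odd $j$, and $\Pi_j:=I-E_kE_k'$ for even $j$.

**Lemma 2.** *For all sufficiently large $L$, there is a vector $q$ such that the solution of*

$$\min_{z_0,\dots,z_L}\ q'z_0+\frac12\sum_{j=0}^L\|z_j\|_H^2\quad\text{s.t.}\quad\Pi_j(z_j-z_{j-1})=0,\quad j=1,\dots,L,\tag{11}$$

*satisfies*

$$\sum_{j=0}^L\|z_j\|_H^2=\frac1{\theta_k},\qquad\sum_{j>s}\|z_j\|_H^2\ge\frac{e^{-2s\theta_k}}{2\theta_k}\quad\text{for }s=0,\dots,2t .$$

*Proof.* We drop the index $k$ from $\theta$ and $\sigma$. The singular vectors in Lemma 1(a) give a vector $\phi$ supported on block $k$ and a vector $\psi$ supported on the other blocks, both of unit $H$-norm, with

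$$\Pi_1H\psi=-\sigma\Pi_1H\phi,\qquad\Pi_0H\phi=-\sigma\Pi_0H\psi .$$

Put $\phi_j=\phi$ for odd $j$ and $\phi_j=\psi$ for even $j$. Define

$$b_j:=\cosh\big((L+1-j)\theta\big)\ \ (1\le j\le L+1),\qquad b_0:=\sigma b_1,\qquad z_j:=b_j\phi_j+b_{j+1}\phi_{j+1}.$$

These vectors are feasible, and

$$\Pi_jHz_j=(b_j-\sigma b_{j+1})\Pi_jH\phi_j,\qquad\Pi_jHz_{j-1}=(b_j-\sigma b_{j-1})\Pi_jH\phi_j .$$

The free variables in (11) are $\Pi_0z_0$, $\Pi_{L+1}z_L$ and the shared values $\Pi_jz_j$ for $1\le j\le L$. Take

$$q:=-(2b_1-\sigma b_0-\sigma b_2)\Pi_1H\phi ,$$

which gives stationarity in the first shared value. Stationarity in the others follows from $2b_j=\sigma(b_{j-1}+b_{j+1})$ for $2\le j\le L$. At the two ends it follows from $b_0=\sigma b_1$ and $b_{L+1}=\sigma b_L$. Thus $(z_j)$ is optimal.

Using $\|z_j\|_H^2=b_j^2+b_{j+1}^2-2\sigma b_jb_{j+1}$, we obtain

$$\|z_0\|_H^2=\tanh^2\theta\,\cosh^2(L\theta),\qquad\|z_j\|_H^2=\frac{\sinh^2\theta}{\cosh\theta}\cosh\big((2L-2j+1)\theta\big)\quad(j\ge1).$$

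Hence $\sum_{j>s}\|z_j\|_H^2=\frac12\tanh\theta\,\sinh(2(L-s)\theta)$. As $L\to\infty$, the ratio of this sum to the total tends to $e^{-2s\theta}/(1+\tanh\theta)$, which exceeds $\frac12e^{-2s\theta}$. Rescaling $q$ completes the proof. ∎

*The instance.* Choose one $L>2t$ for which Lemma 2 holds for every $k$ with $\chi_k>1$, with data $q^k$ and solutions $z_j^k$. Sums over $k$ below run over these blocks.

Take orthonormal vectors $e_j^k\in\mathbb R^d$, $0\le j\le L$. The $e_0^k$ are fixed, and the others form a uniformly random orthonormal family in their orthogonal complement. For $1\le j\le L$, say that link $(k,j)$ *involves* block $i$ if $j$ is odd and $i=k$, or if $j$ is even and $i\ne k$. Set $g:=\sum_kq^k(e_0^k)'$ and

$$\mathcal U_i:=\big\{w:\ \|w\|_F\le\varrho,\ \ |w(e_j^k-e_{j-1}^k)|\le\delta\ \text{ for all links }(k,j)\text{ involving }i\big\},$$

where $\varrho^2>\sum_{k,j}|z_j^k|^2$.

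The rows of $u^\star$ lie in the span of the $e_j^k$, because removing the orthogonal component preserves feasibility and lowers the cost. The vectors $u^\star e_j^k$ therefore depend on neither $d$ nor the random choice.

For $\delta=0$ the problem separates into the chains (11), so $u^\star e_j^k=z_j^k$. By compactness and uniqueness of the solution, as $\delta\to0$,

$$u^\star e_j^k\to z_j^k,\qquad\|u^\star\|_H^2\to\Theta_1:=\sum_k\frac1{\theta_k}.\tag{12}$$

By (10), $\Theta_1\ge\Theta$.

*A simulated run.* Fix the random bits of the method. We may project its output onto the $H$-ball of radius $\|u^\star\|_H$. This radius does not depend on the random vectors, and the projection does not increase the error.

Keep counters $j_k$, initially zero, and call $e_j^k$ *revealed* if $j\le j_k$. When block $i$ is called, increase $j_k$ by one for each $k$ such that link $(k,j_k+1)$ involves $i$. Then answer using only the ball constraint and the links with $j\le j_k$.

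Every simulated answer, and the simulated output, is a bounded function of the vectors revealed at that time. Conditional on these, each unrevealed vector $e$ is uniform on a sphere in a space of dimension at least $d-p(L+1)$. For an answer or output $w$,

$$\mathbb E\big[\,|we|^2\ \big|\ \text{revealed vectors}\big]\le\frac{\|w\|_F^2}{d-p(L+1)} .$$

Markov's inequality and a union bound show that the following event has probability tending to one as $d\to\infty$, uniformly over methods: every answer and the output satisfy $|we|\le\delta/2$ for every $e$ that is unrevealed at that time.

After the counters are updated in a call to block $i$, any omitted link involving $i$ has $j\ge j_k+2$. Both of its vectors are then unrevealed. On the event above, the simulated answer therefore belongs to $\mathcal U_i$. It is the nearest point of a larger set, so it is also the true answer. The true and simulated runs coincide on this event.

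*The error.* Suppose block $k$ is called $t_k$ times. Each odd link of chain $k$ requires such a call, so $j_k\le2t_k$ at termination. Lemma 2, Jensen's inequality and $\sum_kt_k\le t$ give

$$\sum_k\sum_{j>j_k}\|z_j^k\|_H^2\ge\frac12\sum_k\frac{e^{-4t_k\theta_k}}{\theta_k}\ge\frac12\Theta_1e^{-4t/\Theta_1}.$$

On the event above, the output is $O(\delta)$ in each unrevealed direction. By (12),

$$\|\hat u-u^\star\|_H^2\ge\big(\tfrac12-o(1)\big)e^{-4t/\Theta_1}\|u^\star\|_H^2\qquad\text{as }\delta\to0,$$

uniformly in $d$ and the method. Choose $\delta>0$ small and then $d$ large. The expected squared error is then at least $\frac14e^{-4t/\Theta}\|u^\star\|_H^2$. Averaging over the random bits shows that some fixed choice of the vectors attains this bound. ∎

### B. Proof of Theorem 5

*Windows.* Take $\alpha\ge25$. Choose a multiple $\nu$ of four with $\tau:=\nu h\in[\alpha^{-1/2},5\alpha^{-1/2}]$. Divide the horizon into $\lfloor N/\nu\rfloor\ge N/(2\nu)$ windows of $\nu$ stages. Constrain the remaining stages, and all input channels but the first, to zero.

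Consider a scalar input supported in one window, with mean $\bar u$ there, and measure time from the start of the window. In (5), the state cost inside the window is at most $\alpha\tau^2\|u\|_{L_2}^2$. The state cost afterwards is $\frac12\alpha\,\xi(\tau)^2$, and $|\xi(\tau)-\tau\bar u|\le\tau^{3/2}\|u\|_{L_2}$. Since $\alpha\tau^3\le\alpha\tau^2\le25$,

$$\|u\|_H^2\asymp\tau\Big(\frac1\nu\sum_ku_k^2+\ell^2\bar u^2\Big),\qquad\ell:=\lceil\alpha^{1/4}\rceil.\tag{13}$$

*The instances.* Give each window orthonormal vectors $e_j\in\mathbb R^d$, $|j|\le2\ell$, orthogonal to those of the other windows. For $-2\ell<j\le2\ell$, let $I_j$ be a set of at least $\nu/4$ stages of the window, all with the parity of $j$.

At stage $k$, require the component of the input in the span of all windows' vectors to have the form

$$\sum_ja_{kj}(e_j-e_{j-1}),\qquad a_{kj}=0\ \text{ unless }k\in I_j,$$

using the vectors of its own window. These constraint sets are subspaces.

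Put $\mu_j:=\frac1\nu\sum_ka_{kj}$, with $\mu_j=0$ outside the index range. At the even stages of the window take the linear term $-\frac{\tau}{2\nu}(e_0-e_{-1})$, and take zero elsewhere. On feasible points it contributes $-\tau\mu_0$ to the cost. The problem separates over the windows.

*The solution in one window.* The sets $I_j$ and $I_{j+1}$ are disjoint, so (13) gives

$$\|ue_j\|_H^2\asymp\tau\Big(\frac1\nu\sum_k(a_{kj}^2+a_{k,j+1}^2)+\ell^2(\mu_j-\mu_{j+1})^2\Big)\ge\tau\big(\mu_j^2+\ell^2(\mu_j-\mu_{j+1})^2\big).\tag{14}$$

Because the feasible set is a subspace, the solution for this window satisfies

$$\|u^\star\|_H^2=\tau\mu_0^\star=\max_{u\ne0}\frac{(\tau\mu_0)^2}{\|u\|_H^2},$$

where the maximum is over feasible points. Take $\mu_j=\max\{0,1-|j|/\ell\}$, with $a_{kj}$ constant on $I_j$. Then $\|u\|_H^2\lesssim\tau\ell$, so $\mu_0^\star\gtrsim1/\ell$.

By (14) and the Cauchy–Schwarz inequality, for $0\le j\le2\ell$,

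$$|\mu_j^\star-\mu_0^\star|^2\lesssim\frac{j\,\mu_0^\star}{\ell^2}\lesssim\frac j\ell\,(\mu_0^\star)^2 .$$

Let $s:=\lfloor c_1\ell\rfloor$ for a small constant $c_1\le1$, and take $\alpha_0$ large enough that $s\ge1$. Then $\mu_j^\star\ge\mu_0^\star/2$ for $0\le j\le2s$. Applying (14) again,

$$\tau\mu_0^\star=\|u^\star\|_H^2\ge\sum_{j>s}\|u^\star e_j\|_H^2\gtrsim\tau\ell(\mu_0^\star)^2 .$$

It follows that $\mu_0^\star\asymp1/\ell$ and

$$\sum_{j>s}\|u^\star e_j\|_H^2\asymp\|u^\star\|_H^2\asymp\tau/\ell ,\tag{15}$$

uniformly over the choice of the sets $I_j$.

*The adversary.* Fix $e_j$ and $I_j$ for $j\le0$ in advance, which determines $g$. In each window, divide the calls into phases $j=1,\dots,2\ell$ of $\nu/4$ calls each.

At the end of phase $j$, let $I_j$ consist of the stages with the parity of $j$ that were not called in that phase. There are at least $\nu/4$ of them. Then choose $e_j$ orthogonal to all vectors already chosen and to the rows of all answers already given. This is possible for large $d$.

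Answer each call using only the constraints on the vectors chosen so far. A stage called in phase $j$ will not belong to $I_j$, so its constraints do not couple chosen vectors with later ones. The answer is thus the nearest point of a set containing $\mathcal U_k$. It is orthogonal to every later vector, so it lies in $\mathcal U_k$ and is the true answer. When the method stops, complete the remaining phases in the same way, choosing the new vectors orthogonal to the rows of the output as well.

If at most $sN/16$ calls are made, then at least half of the windows receive at most $s\nu/4$ calls. In each of these windows, $\hat ue_j=0$ for all $j>s$. Summing (15) over the windows gives $\|\hat u-u^\star\|_H^2\gtrsim\|u^\star\|_H^2$ for the whole problem. Since $s\asymp\alpha^{1/4}$, the theorem follows. ∎
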